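\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tabularx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Network Source Coding Theorems for Finite-Alphabet IID Sources under the Nonlinear Expectation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the nonlinear expectation theory, a source letter is described by a family of distributions, and a code is judged by its maximum or its minimum error probability. Lang, Yang, Zhang and Ma proposed that the minimum error criterion allows compression beyond the classical limit of every member of the family. This does not happen in lossless coding of a single source. We show that it does happen in networks, and we determine by exactly how much. For every finite-alphabet source that is IID in Peng's sense, we find the single-letter minimum-error regions of three problems: Slepian--Wolf coding with any number of encoders, lossless coding with one helper, and lossy coding with side information under a common reconstruction constraint. Each region can be strictly larger than the convex hull of all the classical regions. The classical Markov conditions are replaced by an information inequality. We prove exponential strong converses for all three problems and find the exact exponent of correct decoding for the two lossless ones. The helper region also gives the exact worst-case key rate against an eavesdropper with bounded storage. Under the maximum error criterion, by contrast, the two lossless regions are intersections of classical regions, provided that no encoder's letter can be deterministic.
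\end{abstract}

\section{Introduction}

\subsection{Beyond the Best Single Distribution}

The classical theorems of network source coding assume that the letters are drawn independently from one joint distribution. Peng's nonlinear expectation theory \cite{peng} replaces this distribution by a family, and replaces independence by a weaker, one-directional notion. Lang, Yang, Zhang and Ma \cite{lang,langlong} applied this theory to source coding and introduced the maximum and the minimum error probability criteria. Their most striking proposal is that, under the second criterion, Peng's independence permits rates that no member of the family permits.

For lossless coding of one source, the limit is in fact the least entropy in the family (Remark~\ref{rem:single}). It is therefore natural to ask whether nonlinear source coding has any first-order limit that cannot be read off from the classical ones. We show that such limits appear once different terminals see different parts of the source.

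The reason is as follows. Let $\cP$ be the closed convex hull of the family. A sequence that is IID in Peng's sense is described by all laws under which each letter, given the past, follows some member of $\cP$. The member in force may depend on past letters that only one terminal has seen. Another terminal can then learn about those letters from its own later letters. Thus the uncertainty acts as a communication channel.

Let $Z$ be the joint source letter. Let $U$ be an auxiliary variable that selects a member of $\cP$, so that $P_{Z|U=u}\in\cP$ for every $u$. For finite alphabets and the minimum error criterion, Theorem~\ref{thm:min} shows that the Slepian--Wolf region of $Z=(X_1,\dots,X_k)$ is the union over $U$ of the sets
\[
\sum_{i\in S}R_i\ \ge\ H(X_S|X_{S^c},U)-I(U;X_{S^c}),\qquad \emptyset\ne S\subseteq\{1,\dots,k\}.
\]
If $Z=(X,Y)$ and only $X$ is to be recovered, the region is the union over $(U,V)$ of the sets
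\[
R_1\ge H(X|U,V),\qquad R_2\ge I(V;X,Y|U),\qquad\text{subject to}\quad I(V;X|U,Y)\le I(U;Y).
\]
Classical time sharing gives the same formulas with $I(U;X_{S^c})$ and $I(U;Y)$ replaced by zero. In particular, the Markov condition of the classical helper problem may now be violated by exactly $I(U;Y)$ bits. A similar formula holds for lossy coding with common reconstruction. All three regions follow from one characterization of the entropies of a compressed description (Theorem~\ref{thm:char}).

The minimum error criterion is optimistic, but these regions also answer a worst-case question. The boundary of the helper region is the largest key rate that can be guaranteed against an eavesdropper with bounded storage (Corollary~\ref{cor:key}). In a binary example, an uncertainty of size $\epsilon$ lowers this rate by at least a constant times $\epsilon$, whereas the worst memoryless member of the family lowers it by only $O(\epsilon^2)$.

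Under the maximum error criterion, the two lossless regions are the intersections of the classical regions over $\cP$, provided that no member of $\cP$ makes an encoder's letter deterministic (Theorem~\ref{thm:max}).

\subsection{From Varying and Controlled Sources to Nonlinear Expectation}

Sources whose next distribution depends on the past appear in Berger's source coding game \cite{berger} and in the theory of Santha--Vazirani sources \cite{sv,beg}. A related game-theoretic framework is developed in \cite{li}. Ahlswede \cite{ahlswede} treated correlated arbitrarily varying sources under an entropy positivity condition, with a state sequence fixed in advance. Theorem~\ref{thm:max} is an analogue for states that depend on the past.

A favorable choice of distributions was studied for one encoder by Palaiyanur, Chang and Sahai \cite{pcs} and by Zhao, Chia and Weissman \cite{zcw}. In the latter work the actions do not influence the side information. Permuter and Weissman \cite{pw} showed that actions which do influence it can carry information to the decoder; see also \cite{spc}. There the source to be described is memoryless, and the actions are taken by the coding terminals. In our setting the whole joint letter is controlled, as a function of the whole past. Table~\ref{tab} compares these settings.

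\begin{table}[t]
\centering
\caption{Source models and the coding results available for them.}
\label{tab}
\begin{tabularx}{\textwidth}{|X|X|X|}
\hline
\textbf{Approach} & \textbf{Law of the next letter} & \textbf{Result}\\ \hline
Classical networks \cite{sw,wyner,ak,steinberg} & Fixed and known & Exact regions\\ \hline
Correlated arbitrarily varying sources \cite{ahlswede} & Chosen adversarially in advance & Lossless region under a positivity condition\\ \hline
Helpful switching and actions \cite{pcs,zcw} & Chosen favorably, with any side information unaffected & Limits and bounds for one encoder\\ \hline
Nonlinear source coding \cite{lang,langlong} & IID in Peng's sense & Achievability statements for one source\\ \hline
This paper & IID in Peng's sense, finite alphabet & Exact minimum-error regions of three networks\\ \hline
\end{tabularx}
\end{table}

Several of our tools come from earlier work. Gossner and Tomala \cite{gt} characterized the beliefs that one imperfect observer can hold about a process, through a condition that compares $H(Z|U)$ with $H(Y)$. The case of Theorem~\ref{thm:char} with one observer and $V=Z$ should be regarded as a version of their result. Block Markov signaling and the resulting information constraints appear in \cite{ghn,cz,ckm}. For a single distribution, entropy characterizations are developed in \cite{ck,leg}, and the exponents of correct decoding were found in \cite{oh,takeuchi}. Our converses condition on the success event, as in \cite{tw}. To our knowledge, the general characterization in Theorem~\ref{thm:char} and the regions and exponents in Theorem~\ref{thm:min} are new.

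\section{Basic Notions of Nonlinear Expectation Theory}

All alphabets are finite, logarithms are to base 2, and $a^+=\max\{a,0\}$. A sublinear expectation $\mathbb{E}$ is a monotone, constant preserving, subadditive and positively homogeneous functional on a linear space of random variables \cite{peng}. Its conjugate is $\mathcal{E}[\xi]=-\mathbb{E}[-\xi]$. The upper probability of an event $A$ is $\mathbb{V}(A)=\mathbb{E}[I_A]$.

\begin{definition}
A sequence $Z_1,Z_2,\dots$ with values in $\cZ$ is an \emph{IID source} with uncertain distributions $\{p_\theta\}_{\theta\in\Theta}$ if, for all $t$ and all real functions $\phi$,
\[
\mathbb{E}[\phi(Z_t)]=\sup_{\theta}\sum_z p_\theta(z)\phi(z),\qquad
\mathbb{E}[\phi(Z^{t},Z_{t+1})]=\mathbb{E}\big[\mathbb{E}[\phi(z^{t},Z_{t+1})]_{z^t=Z^t}\big].
\]
\end{definition}

Fix such a source, and let $\cP$ be the closed convex hull of $\{p_\theta\}$. A law on $\cZ^n$ is \emph{admissible} if it has the form $\prod_t P(z_t|z^{t-1})$ with every $P(\cdot|z^{t-1})\in\cP$. The set of admissible laws is denoted by $\cP_n$. A product of admissible laws is admissible. The following representation is standard.

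\begin{proposition}\label{prop:rep}
For every $\phi:\cZ^n\to\mathbb{R}$, we have $\mathbb{E}[\phi(Z^n)]=\max_{P\in\cP_n}E_P[\phi(Z^n)]$.
\end{proposition}

\textit{Proof}: Put $\phi_n=\phi$ and $\phi_{t-1}(z^{t-1})=\max_{p\in\cP}\sum_z p(z)\phi_t(z^{t-1},z)$. The definition gives $\mathbb{E}[\phi(Z^n)]=\phi_0$. The process $\phi_t(Z^t)$ is a supermartingale under every admissible law. It is a martingale under the law built from the maximizers. \done

For an arbitrary law $Q$ on $\cZ^n$, the chain rule gives
\begin{equation}\label{eq:cost}
\Delta_n(Q):=\min_{P\in\cP_n}D(Q\|P)=\sum_{t=1}^n E_Q\Big[\min_{p\in\cP}D\big(Q(\cdot|Z^{t-1})\,\|\,p\big)\Big].
\end{equation}
This quantity vanishes exactly when $Q$ is admissible. Below, $H$ and $I$ always denote ordinary Shannon quantities under a specified law, and ``memoryless'' means independent and identically distributed in the classical sense.

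A sequence is \emph{$\eta$-typical} if every letter frequency is within a factor $1\pm\eta$ of its probability. Letterwise functions of typical sequences are typical. We use four standard facts \cite[Chs.~2--3]{egk}. They hold for finite random variables $(A,B,C)$, any $\gamma>0$ and all sufficiently small $\eta$.
\begin{itemize}
\item[(F1)] At most $2^{\ell(H(B|A)+\gamma)}$ sequences $b^\ell$ are jointly typical with a given $a^\ell$.
\item[(F2)] A word drawn from $\prod_i P_{C|A}(\cdot|a_i)$ is jointly typical with a given $(a^\ell,b^\ell)$ with probability at most $2^{-\ell(I(B;C|A)-\gamma)}$.
\item[(F3)] If $(A^\ell,B^\ell)$ is memoryless and at least $2^{\ell(I(B;C|A)+\gamma)}$ such words are drawn conditionally independently, then one of them is jointly typical with $(A^\ell,B^\ell)$ with probability tending to one.
\item[(F4)] If $a^\ell$ is $\eta/2$-typical and $B^\ell\sim\prod_iP_{B|A}(\cdot|a_i)$, then the pair is $\eta$-typical with probability tending to one, uniformly in $a^\ell$.
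\end{itemize}

\section{Characterization of Correlated Uncertain-Distribution Sources}

A terminal usually sees only part of each letter. We call a function $Y$ of $Z$ a \emph{view}, and write $Y^n$ for the result of applying it to each letter of $Z^n$. Up to relabeling, there are finitely many views. We ask how a description $M$ of the source can be related to all the views at once.

\begin{definition}
A \emph{triple} is a collection $(U,V,Z)$ of finite random variables on an ordinary probability space, with $Z$ taking values in $\cZ$. Its \emph{cost} is
\[
\Delta(U,Z)=\sum_{u:P_U(u)>0}P_U(u)\min_{p\in\cP}D(P_{Z|U=u}\|p).
\]
The triple is \emph{admissible} if its cost is zero. For a view $Y$, put
\begin{equation}\label{eq:Lambda}
\Lambda(Y)=I(V;Z|U)-I(U,V;Y)=I(V;Z|U,Y)-I(U;Y).
\end{equation}
\end{definition}

No Markov condition is imposed on $V$.

\begin{theorem}\label{thm:char}
\begin{enumerate}
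\item Let $Z^n$ have any law $Q$, and let $M$ be a function of $Z^n$. There is a triple such that
\[
\Delta_n(Q)=n\Delta(U,Z),\qquad H(Z^n)=nH(Z|U),\qquad H(M)=nI(V;Z|U),
\]
and, for every view $Y$,
\[
H(Y^n)\le nH(Y),\qquad H(Y^n|M)\ge nH(Y|U,V),\qquad H(M|Y^n)\ge n\Lambda(Y)^+.
\]
\item Let $(U,V,Z)$ be a triple of finite cost, and let $\delta>0$. There are an integer $n$, a law $Q$ on $\cZ^n$ with $\Delta_n(Q)\le(1+\delta)n\Delta(U,Z)$, and a function $M$ of $Z^n$ with the following properties. Simultaneously for all views $Y$, the numbers
\[
\tfrac1nH(M),\qquad \tfrac1nH(Y^n|M),\qquad \tfrac1nH(M|Y^n)
\]
are within $\delta$ of $I(V;Z|U)$, $H(Y|U,V)$ and $\Lambda(Y)^+$, respectively. Also, $M$ determines a sequence $\hat V^n$ such that the expected joint type of $(\hat V^n,Z^n)$ is within $\delta$ of $P_{VZ}$ in $\ell_1$ distance.
\item If a given view $Y_0$ satisfies $\Lambda(Y_0)\le0$, then $M$ in 2) can be chosen to be a function of $Y_0^n$.
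\end{enumerate}
\end{theorem}

In particular, admissible laws give admissible triples in 1), and admissible triples give admissible laws in 2).

\textit{Proof}: For 1), let $T$ be uniform on $\{1,\dots,n\}$ and independent of $Z^n$. Put
\begin{equation}\label{eq:aux}
U=(T,Z^{T-1}),\qquad V=M,\qquad Z=Z_T.
\end{equation}
The three equalities follow from \eqref{eq:cost} and the chain rule, since $H(M)=I(M;Z^n)$. Subadditivity and concavity give $H(Y^n)\le nH(Y)$. Since $Y^{t-1}$ is a function of $Z^{t-1}$,
\[
H(Y^n|M)\ge\sum_tH(Y_t|M,Z^{t-1})=nH(Y|U,V).
\]
The last inequality in 1) now follows from
\begin{equation}\label{eq:id}
H(M|Y^n)=H(M)+H(Y^n|M)-H(Y^n).
\end{equation}

For 2) and 3), the description of each block will select the distributions used in the next block.

\textit{Step 1: Construction.} Put $r=I(V;Z|U)$. Fix a large integer $J$, a small $\gamma>0$ and a sufficiently small $\eta>0$. Let $n=(J+1)\ell$ and $K=\lceil2^{\ell(r+\gamma)}\rceil$, where $\ell\to\infty$.

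For each block $j\le J+1$, independently of the other blocks, draw a codebook as follows. Draw $K$ independent words $u_j(m)\sim P_U^\ell$. For each $m$, draw $K$ words $v_j(m,m')$ by passing $u_j(m)$ through the memoryless channel $P_{V|U}$, independently each time.

Set $M_0=1$. In block $j$, put $\mathbf U_j=u_j(M_{j-1})$, and generate the source block $\mathbf Z_j$ by passing $\mathbf U_j$ through the memoryless channel $P_{Z|U}$. For $j\le J$, let $M_j$ be the least $m'$ for which $(\mathbf U_j,v_j(M_{j-1},m'),\mathbf Z_j)$ is typical, or $1$ if there is none. Put $\mathbf V_j=v_j(M_{j-1},M_j)$.

The index $M_{j-1}$ is independent of the $j$th codebook. Hence, averaged over the codebooks, $(\mathbf U_j,\mathbf Z_j)$ is memoryless with law $P_{UZ}$. Given this pair, the words $v_j(M_{j-1},m')$ are independent outputs of $P_{V|U}$ on the input $\mathbf U_j$. By (F3) and the law of large numbers, with probability tending to one,
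\begin{equation}\label{eq:typ}
(\mathbf U_j,\mathbf V_j,\mathbf Z_j)\text{ is typical for all }j\le J,\text{ and }(\mathbf U_{J+1},\mathbf Z_{J+1})\text{ is typical}.
\end{equation}

\textit{Step 2: What a view reveals.} For a view $Y$ and $j\le J$, let $L_j^Y$ be the set of $m'$ such that
\[
(\mathbf U_j,v_j(M_{j-1},m'),\mathbf Y_j)\quad\text{and}\quad(u_{j+1}(m'),\mathbf Y_{j+1})
\]
are both typical. Given the codebooks, this list is determined by $M_{j-1}$ and $Y^n$. It contains $M_j$ when \eqref{eq:typ} holds.

By (F2), the expected number of indices that pass the first test is at most $K2^{-\ell(I(V;Y|U)-\gamma/2)}$. Now condition on the first $j$ codebooks, the first $j$ source blocks and $(\mathbf U_{j+1},\mathbf Z_{j+1})$. Each word $u_{j+1}(m')$ with $m'\ne M_j$ still has law $P_U^\ell$. It therefore passes the second test with probability at most $2^{-\ell(I(U;Y)-\gamma/2)}$. Thus
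\[
E\,|L_j^Y\setminus\{M_j\}|\le 2\cdot2^{\ell(\Lambda(Y)+2\gamma)}.
\]
By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:list}
|L_j^Y\setminus\{M_j\}|<2^{\ell(\Lambda(Y)+3\gamma)}\quad\text{for all }j\le J\text{ and all views }Y.
\end{equation}

Let $\Gamma$ be the event that \eqref{eq:typ} and \eqref{eq:list} hold. For each $\ell$, fix codebooks such that the conditional probability of $\Gamma$ tends to one, and let $Q$ be the resulting law of $Z^n$. The indices $M_j$ and the event $\Gamma$ are now determined by $Z^n$.

Let $U_t$ be the $t$th letter of $(\mathbf U_1,\dots,\mathbf U_{J+1})$. It is a function of the earlier source blocks, so $Q(\cdot|Z^{t-1})=P_{Z|U=U_t}$. On $\Gamma$, the sequence $(U_t)$ is typical. Write $\approx$ and $\lesssim$ for relations that hold up to an error which can be made arbitrarily small by choosing $J$, $\gamma$, $\eta$ and then $\ell$. We obtain
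\begin{equation}\label{eq:HZ}
\tfrac1nH(Z^n)\approx H(Z|U),\qquad \tfrac1n\Delta_n(Q)\approx\Delta(U,Z).
\end{equation}
If $\Delta(U,Z)=0$, then every term of \eqref{eq:cost} vanishes and $\Delta_n(Q)=0$ exactly. This gives the required bound on $\Delta_n(Q)$ in all cases.

\textit{Step 3: Entropies.} Let $M$ be any function of $Z^n$ that equals $(M_1,\dots,M_J)$ on $\Gamma$. We use the following bound. Suppose that $A$ and $B$ are functions of $Z^n$, and that on $\Gamma$ the variable $A$ takes at most $N$ values for each value of $B$. Then
\[
H(A|B)\le1+\log N+Q(\Gamma^c)\,n\log|\cZ|.
\]
On $\Gamma$, the variable $M$ takes at most $K^J$ values and determines $(\mathbf U_j,\mathbf V_j)$ for $j\le J$. The last block contributes at most $\ell\log|\cZ|$ bits. Hence (F1) gives
\[
\tfrac1nH(M)\lesssim r,\qquad\tfrac1nH(Y^n|M)\lesssim H(Y|U,V),\qquad\tfrac1nH(Z^n|M,Y^n)\lesssim H(Z|U,V,Y).
\]
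The left sides add up to $\frac1nH(Z^n)$ and the right sides add up to $H(Z|U)$. By \eqref{eq:HZ}, all three relations hold with $\approx$.

Given $Y^n$, choose $M_1,M_2,\dots$ successively from their lists. By \eqref{eq:list}, on $\Gamma$ there are at most $(1+2^{\ell(\Lambda(Y)+3\gamma)})^J$ possibilities. Therefore $\frac1nH(M|Y^n)\lesssim\Lambda(Y)^+$. In the other direction, (F1) gives $\frac1nH(Y^n)\lesssim H(Y)$, and then \eqref{eq:id} gives $\Lambda(Y)^+\lesssim\frac1nH(M|Y^n)$.

Let $\hat V^n$ consist of the $v$-words indexed by $M$, followed by a fixed last block. By \eqref{eq:typ}, it has the required expected joint type with $Z^n$. This proves 2).

\textit{Step 4: Computing $M$ from one view.} Assume $\Lambda(Y_0)\le0$.

Suppose first that $I(U;Y_0)>0$. Erase $V$ with a small positive probability, independently of everything else. This multiplies $I(V;Z|U,Y_0)$ by a factor less than one, so $\Lambda(Y_0)$ becomes strictly negative. The target quantities in 2) change arbitrarily little, and erasures in $\hat V^n$ can be replaced by a fixed letter. Apply Steps 1--3 to the new triple with $3\gamma\le-\Lambda(Y_0)$. By \eqref{eq:list}, $L_j^{Y_0}=\{M_j\}$ on $\Gamma$. Hence some function of $Y_0^n$ equals $(M_1,\dots,M_J)$ on $\Gamma$. Take this function as $M$.

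Suppose next that $I(U;Y_0)=0$. Then $I(V;Z|U,Y_0)=0$ and $r=I(V;Y_0|U)$. Change the rule in Step 1: let $M_j$ be the least $m'$ for which $(\mathbf U_j,v_j(M_{j-1},m'),\mathbf Y_{0,j})$ is $\eta/2$-typical, or $1$ if there is none. By (F3), such an index exists with probability tending to one. Given the codebooks, the earlier blocks and $\mathbf Y_{0,j}$, the block $\mathbf Z_j$ is distributed as the output of the memoryless channel $P_{Z|U,Y_0}=P_{Z|U,V,Y_0}$. So (F4) gives \eqref{eq:typ}. Steps 2 and 3 apply unchanged, and by induction every $M_j$ is a function of $Y_0^n$. This proves 3). \done

As a first consequence, we obtain all the entropy rates that a pair of sources can have.

\begin{corollary}
Let $Z=(X,Y)$. The closure of the set of vectors $\frac1n(H(X^n),H(Y^n),H(Z^n))$, over all $n$ and all admissible laws, consists of the vectors $(a,b,c)$ that satisfy
\[
c=H(Z|U),\qquad H(X|U)\le a\le\min\{H(X),c\},\qquad H(Y|U)\le b\le\min\{H(Y),c\}
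\]
for some admissible triple.
\end{corollary}

\textit{Proof}: Necessity follows from 1) with constant $M$. The stated set is closed, because Carath\'eodory's theorem bounds the number of values of $U$ that are needed. Conversely, 2) and \eqref{eq:id} make $\frac1nH(Y^n)$ close to $\min\{I(V;Z|U)+H(Y|U,V),H(Y)\}$ for every view $Y$. Taking $V$ to be constant, $X$, $Y$ and $Z$ gives the four corners of the rectangle. Products of the resulting laws give the rest. \done

\section{Nonlinear Network Source Coding Theorems}

We consider three problems. All codes are deterministic, and an encoder of rate $R_i\ge0$ takes at most $2^{nR_i}$ values.

\begin{itemize}
\item \textit{Slepian--Wolf coding (SW).} Here $Z=(X_1,\dots,X_k)$. Encoder $i$ sees $X_i^n$ and has rate $R_i$. The code succeeds if the decoder recovers $Z^n$. We write $R(S)=\sum_{i\in S}R_i$.
\item \textit{Coding with a helper (H).} Here $Z=(X,Y)$. The encoders $f_1(X^n)$ and $f_2(Y^n)$ have rates $R_1$ and $R_2$. The code succeeds if the decoder recovers $X^n$.
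\item \textit{Common reconstruction (CR).} Here $X$ and $Y$ are views of $Z$, and $d:\cZ\times\hat{\cZ}\to[0,\infty)$ is a distortion measure. The encoder sends $f(X^n)$ at rate $R_1$ and forms $\psi(X^n)\in\hat{\cZ}^n$. The decoder forms $\hat Z^n$ from $f(X^n)$ and $Y^n$. The code succeeds if $\hat Z^n=\psi(X^n)$ and $\frac1n\sum_td(Z_t,\hat Z_t)\le D$. For constant $Y$, this is remote lossy coding.
\end{itemize}

Let $\mathbf R$ be the nonnegative parameter vector of the problem, which is $(R_1,D)$ for CR. Let $\mathbf R+\delta$ be obtained by adding $\delta$ to every coordinate. The region $\cR_{\min}$ consists of those $\mathbf R$ such that, for every $\delta>0$, there are codes with parameters $\mathbf R+\delta$ and $\mathcal{E}[I_{\rm error}]\to0$ as $n\to\infty$. The region $\cR_{\max}$ is defined in the same way with $\mathbb{E}[I_{\rm error}]$. We also put
\[
\Pi_n(\mathbf R)=\max_{\rm codes}\mathbb{V}({\rm success})=1-\min_{\rm codes}\mathcal{E}[I_{\rm error}].
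\]

Let $\cR(p)$ be the classical region of the memoryless source $p$. For SW, it is given by $R(S)\ge H(X_S|X_{S^c})$ for all $S$ \cite{sw,egk}. For H, it is given by $R_1\ge H(X|V)$ and $R_2\ge I(V;Y)$ for some finite Markov chain $V-Y-X$ \cite{wyner,ak}. Our classical benchmark $\cR_{\rm cl}$ is the closed convex hull of $\bigcup_{p\in\cP}\cR(p)$.

We say that a triple \emph{supports} $\mathbf R$ if it meets the following conditions:
\begin{align}
\text{SW:}\quad&R(S)\ge H(Z|U)-H(X_{S^c})\quad\text{for all }S\ne\emptyset;\label{eq:SW}\\
\text{H:}\quad&R_1\ge H(X|U,V),\quad R_2\ge I(V;Z|U),\quad\Lambda(Y)\le0;\label{eq:H}\\
\text{CR:}\quad&V\in\hat{\cZ},\quad R_1\ge\Lambda(Y),\quad D\ge E\,d(Z,V),\quad\Lambda(X)\le0.\label{eq:CR}
\end{align}
Let $G(\mathbf R)$ be the infimum of $\Delta(U,Z)$ over the triples that support $\mathbf R$, with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:min}
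For every finite-alphabet IID source and each of the problems SW, H and CR, the following hold.
\begin{enumerate}
\item $\mathbf R\in\cR_{\min}$ if and only if some admissible triple supports $\mathbf R$. It suffices to let $U$, and in problem H also $V$, take at most $|\cZ|+4$ values.
\item For every $n$, $\Pi_n(\mathbf R)\le2^{-nG(\mathbf R)}$. Moreover, $G(\mathbf R)>0$ whenever $\mathbf R\notin\cR_{\min}$.
\item For SW and H, $-\frac1n\log\Pi_n(\mathbf R)\to G(\mathbf R)$ for every $\mathbf R$.
\end{enumerate}
\end{theorem}

\textit{Proof}: \textit{Step 1: Compactness.} The conditions and the cost depend on a triple only through $P_Z$ and at most four further averages over $u$. One of these is $\Delta(U,Z)$. The others are:
\begin{itemize}
\item for SW, $H(Z|U)$;
\item for H, $I(V;Z|U)$, $H(X|U,V)$ and $H(Y|U,V)$;
\item for CR, $I(V;Z|U)+H(X|U,V)$, $I(V;Z|U)+H(Y|U,V)$ and $E\,d(Z,V)$.
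\end{itemize}
By Carath\'eodory's theorem, $|\cZ|+4$ values of $U$ suffice for triples of finite cost. In problem H, apply the same theorem for each $u$, preserving $P_{Z|U=u}$ and the conditional entropies of $Z$, $X$ and $Y$ given $(V,U=u)$. This bounds the alphabet of $V$.

The remaining triples form a compact set, and the conditions are jointly closed in the triple and $\mathbf R$. The cost is lower semicontinuous, because it is a minimum of relative entropies over a compact set. Hence $G$ is lower semicontinuous, and its infimum is attained when it is finite. In particular, $G(\mathbf R)=0$ exactly when an admissible triple supports $\mathbf R$.

\textit{Step 2: Converse.} Take a code with parameters $\mathbf R$ and success set $A\subseteq\cZ^n$. Take $P\in\cP_n$ with $P(A)>0$, and put $Q=P(\cdot|A)$. Then
\begin{equation}\label{eq:cond}
-\log P(A)=D(Q\|P)\ge\Delta_n(Q),
\end{equation}
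and the code never fails under $Q$. We apply part 1) of Theorem~\ref{thm:char} to $Q$, with the triple \eqref{eq:aux}.

For SW, the sequence $Z^n$ is determined by $X_{S^c}^n$ and the indices sent by the encoders in $S$. Thus $nR(S)\ge H(Z^n)-H(X_{S^c}^n)$, which gives \eqref{eq:SW}.

For H, take $M=f_2(Y^n)$. Then
\begin{equation}\label{eq:three}
H(X^n|M)\le nR_1,\qquad H(M)\le nR_2,\qquad H(M|Y^n)=0,
\end{equation}
which gives \eqref{eq:H}.

For CR, take $M=\psi(X^n)$. Then $H(M|Y^n)\le nR_1$ and $H(M|X^n)=0$, so $\Lambda(Y)\le R_1$ and $\Lambda(X)\le0$. Replace $V=M$ by the $T$th letter of $M$. This letter is a function of $(U,V)$, so by the second expression in \eqref{eq:Lambda} neither $\Lambda(X)$ nor $\Lambda(Y)$ increases. Its expected distortion is at most $D$, which gives \eqref{eq:CR}.

In each case $\Delta_n(Q)\ge nG(\mathbf R)$. By \eqref{eq:cond} and Proposition~\ref{prop:rep}, $\Pi_n(\mathbf R)\le2^{-nG(\mathbf R)}$.

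\textit{Step 3: Codes.} Suppose that $G(\mathbf R)<\infty$, and take a minimizing triple. For SW, take $V=Z$. Fix $\delta>0$ and a sufficiently small $\delta'>0$. Part 2) of Theorem~\ref{thm:char}, with accuracy $\delta'$, gives a length $n_0$, a law $Q$ and a description $M$. By part 3), we may take $M$ to be a function of $Y^{n_0}$ in problem H, and of $X^{n_0}$ in problem CR.

Let $Q_n$ consist of $\lfloor n/n_0\rfloor$ independent copies of $Q$, followed by fewer than $n_0$ independent letters from a member of $\cP$. These last letters are sent uncoded, or reproduced by a fixed letter in CR. The copies of $Q$ form a memoryless source of superletters, to which classical theorems apply.

For SW, we have $\Lambda(X_{S^c})=H(Z|U)-H(X_{S^c})$. Hence
\[
H(X_S^{n_0}|X_{S^c}^{n_0})\le H(M|X_{S^c}^{n_0})+H(Z^{n_0}|M)\le n_0(R(S)+2\delta'),
\]
and we use the classical Slepian--Wolf theorem.

For H, the helper compresses the sequence of descriptions, using $H(M)\le n_0(R_2+\delta')$. The first encoder uses a Slepian--Wolf code with the descriptions as side information, using $H(X^{n_0}|M)\le n_0(R_1+\delta')$.

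For CR, the encoder sends the descriptions by a Slepian--Wolf code, using $H(M|Y^{n_0})\le n_0(R_1+\delta')$. Both ends output the sequences $\hat V^{n_0}$. The law of large numbers controls the distortion.

We thus obtain codes with parameters $\mathbf R+\delta$ whose success sets $A_n$ satisfy $Q_n(A_n)\to1$. Also $\Delta_n(Q_n)\le(1+\delta')nG(\mathbf R)$.

If $G(\mathbf R)=0$, then $Q_n$ is admissible, so $\mathbf R\in\cR_{\min}$. Conversely, if $\mathbf R\in\cR_{\min}$, Step 2 gives $G(\mathbf R+\delta)=0$ for every $\delta>0$, and lower semicontinuity gives $G(\mathbf R)=0$. This proves 1) and 2).

\textit{Step 4: The exponent.} For SW and H, $G(\mathbf R)$ is finite: take $Z$ to be a constant that has positive probability under some member of $\cP$. Choose $P_n\in\cP_n$ attaining $\Delta_n(Q_n)$. Data processing gives
\[
Q_n(A_n)\log\frac1{P_n(A_n)}\le D(Q_n\|P_n)+1.
\]
Since $\delta'$ can be arbitrarily small, $\limsup_n-\frac1n\log\Pi_n(\mathbf R+\delta)\le G(\mathbf R)$.

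It remains to remove $\delta$. Split the index set of encoder $i$ into at most $2^{n\delta+2}$ classes, each of size at most $2^{nR_i}$. Let the encoders send only the position within the class, and let the decoder assume one fixed tuple of classes. The best such tuple gives
\[
\Pi_n(\mathbf R)\ge2^{-k(n\delta+2)}\,\Pi_n(\mathbf R+\delta),
\]
with $k=2$ for H. Letting $n\to\infty$ and then $\delta\to0$ proves 3). \done

If $\cP$ is a singleton, then $U$ is independent of $Z$ in every admissible triple, and we recover the regions of \cite{sw,wyner,ak,steinberg}.

\begin{remark}\label{rem:single}
For $k=1$, condition \eqref{eq:SW} reads $R_1\ge H(Z|U)$. The minimum-error limit of one source is therefore $\min_{p\in\cP}H(p)=\inf_\theta H(p_\theta)$. Theorem 3 of \cite{lang} gives the threshold $\inf_\theta\sum_zp_\theta(z)\log\frac1{\mathbb{V}(z)}$ under the hypothesis that $\sum_{z^n}\mathbb{V}(z^n)$ is bounded in $n$. For an IID source this sum equals $(\sum_z\mathbb{V}(z))^n$. The hypothesis thus holds only when $\cP$ is a singleton, and then the two thresholds agree.
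\end{remark}

When $Z=(X,Y)$ and the decoder knows $Y^n$, Theorem~\ref{thm:min} shows that the least rate for $X^n$ is
\[
\underline H(X|Y)=\min_{\text{admissible triples}}\big(H(X|Y,U)-I(U;Y)\big)^+.
\]
There is a simple test for when this beats every member of the family.

\begin{corollary}
Let $p^*$ minimize $H_p(X|Y)$ over $\cP$, and suppose that the minimum $h_*$ is positive. Then $\underline H(X|Y)<h_*$ if and only if some $p\in\cP$ satisfies $H_p(X|Y)-h_*<D(p_Y\|p^*_Y)$.
\end{corollary}

\textit{Proof}: If there is no such $p$, then every admissible triple satisfies
\[
I(U;Y)\le\sum_uP_U(u)D(P_{Y|U=u}\|p_Y^*)\le H(X|Y,U)-h_*.
\]
If there is such a $p$, let $U$ select $p$ with probability $\lambda$ and $p^*$ otherwise. Then $H(X|Y,U)=h_*+\lambda(H_p(X|Y)-h_*)$, while $I(U;Y)\ge\lambda D(p_Y\|\lambda p_Y+(1-\lambda)p_Y^*)$. Lower semicontinuity of $D$ gives a strict gain for small $\lambda>0$. \done

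We next give the helper region a worst-case meaning. An eavesdropper observes $Y^n$ and stores $f(Y^n)$, which takes at most $2^{nR_2}$ values. A public seed, independent of the source, is then used to map $X^n$ to a key of $\lfloor ns\rfloor$ bits. Call the rate $s$ \emph{secure} if the maps can be chosen so that the key is asymptotically uniform and independent of the seed and $f(Y^n)$. The convergence must hold in total variation, uniformly over all admissible laws and all $f$.

\begin{corollary}\label{cor:key}
For every finite-alphabet IID source $Z=(X,Y)$, the supremum of the secure rates is
\[
\kappa(R_2)=\min\big\{H(X|U,V):\ I(V;Z|U)\le R_2,\ I(V;X|U,Y)\le I(U;Y)\big\},
\]
where the minimum is over admissible triples.
\end{corollary}

\textit{Proof}: Let $s<R_1<\kappa(R_2)$, so that $G(R_1,R_2)>0$ in problem H. Given $P\in\cP_n$ and $f$, put
\[
A=\{z^n:P(x^n|f(y^n))>2^{-nR_1}\}.
\]
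On $A$, each value of $f$ is compatible with at most $2^{nR_1}$ sequences $x^n$. If $P(A)>0$, then \eqref{eq:three} holds under $P(\cdot|A)$ with $M=f(Y^n)$. So Step 2 above gives $P(A)\le2^{-nG(R_1,R_2)}$. The leftover hash lemma \cite{hill}, applied to $P$ restricted to $A^c$, shows that two-universal hashing gives total variation distance at most $P(A)+\frac122^{-n(R_1-s)/2}$. Hence $s$ is secure.

Conversely, $(\kappa(R_2),R_2)\in\cR_{\min}$. By Fano's inequality, for each $\delta>0$ there are admissible laws and maps $f_2$ of rate $R_2+\delta$ with $H(X^n|f_2(Y^n))\le n(\kappa(R_2)+\delta)+o(n)$. Merging indices in groups of at most $2^{n\delta+2}$ gives maps $f$ of rate $R_2$ with
\[
H(X^n|f(Y^n))\le n(\kappa(R_2)+2\delta)+o(n).
\]
A secure key has entropy at least $ns-o(n)$ given the seed and $f(Y^n)$. This entropy is at most $H(X^n|f(Y^n))$, so $s\le\kappa(R_2)$. \done

We now turn to the maximum error criterion. Random coding cannot be used directly, because the worst admissible law depends on the code. In problem H we write $X_1=X$, $X_2=Y$ and $k=2$.

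\begin{theorem}\label{thm:max}
Consider SW or H for a finite-alphabet IID source, and suppose that
\[
\rho:=\max_{i}\ \max_{p\in\cP}\ \max_x\ p(X_i=x)<1.
\]
Then $\cR_{\max}=\bigcap_{p\in\cP}\cR(p)$.
\end{theorem}

\textit{Proof}: Every memoryless law with marginal in $\cP$ is admissible, which gives one inclusion. Now fix $\mathbf R$ in the intersection and $\delta>0$.

Let $\cP^\eta$ be the closed $\eta$-neighborhood of $\cP$ in $\ell_1$ distance. Let $\mathcal T$ be the set of sequences in $\cZ^\ell$ whose type lies in $\cP^\eta$. Under an admissible law, the type differs from $\frac1\ell\sum_tP(\cdot|Z^{t-1})\in\cP$ by an average of bounded martingale differences. Chebyshev's inequality gives $\mathbb{V}(Z^\ell\notin\mathcal T)\to0$.

\textit{Step 1: A random code.} We construct a code of length $\ell$ and rates $R_i+3\delta+o(1)$. Encoder $i$ uses random data $C_i$; the $C_i$ are independent and known to the decoder. For some $\eta,c>0$ and all large $\ell$, every fixed $z^\ell\in\mathcal T$ will be decoded wrongly with probability at most $2^{-c\ell}$.

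For SW, choose $\eta$ so that $H_q(X_S|X_{S^c})\le R(S)+\delta$ for all $q\in\cP^\eta$ and all $S$. Use independent random binning, and decode within $\mathcal T$. At most $(\ell+1)^{|\cZ|}2^{\ell(R(S)+\delta)}$ members of $\mathcal T$ differ from $z^\ell$ in exactly the components in $S$. A union bound gives the claim.

For H, we first find $\eta>0$ and finitely many channels from $Y$ to a finite alphabet, with the following property. For every $q\in\cP^\eta$, one of these channels $W$, selected as a function of $q_Y$ alone, satisfies
\begin{equation}\label{eq:W}
I_{qW}(V;Y)<R_2+\delta,\qquad H_{qW}(X|V)<R_1+\delta.
\end{equation}
Let $\mu$ be the $Y$-marginal of a member of $\cP$, and put $\cP_\mu=\{p\in\cP:p_Y=\mu\}$. For each $p\in\cP_\mu$, some channel has $I(V;Y)\le R_2$ and $H(X|V)\le R_1$. For a fixed channel, the first quantity is constant on $\cP_\mu$, and the second is continuous and concave in $p$. By compactness, finitely many of these channels $W_j$ satisfy $\min_jH_{pW_j}(X|V)<R_1+\delta$ throughout $\cP_\mu$. By the minimax theorem, there are weights $\lambda_j$ with
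\[
\sum_j\lambda_jH_{pW_j}(X|V)<R_1+\delta\qquad\text{for all }p\in\cP_\mu.
\]
Let $W_\mu$ draw $j$ according to $\lambda$ and output $j$ together with the output of $W_j$. It satisfies \eqref{eq:W} on $\cP_\mu$. By compactness, there is $\eta_\mu>0$ such that it satisfies \eqref{eq:W} for all $q\in\cP^{\eta_\mu}$ with $\|q_Y-\mu\|_1\le2\eta_\mu$. Cover the set of marginals by finitely many open balls with centers $\mu$ and radii $\eta_\mu$, and let $\eta$ be the least radius. For $q\in\cP^\eta$, select the first center with $\|q_Y-\mu\|_1\le2\eta_\mu$. This gives the required property.

For each possible type $\nu$ of $y^\ell$, round $\nu W$ to a joint type $\pi$ with $Y$-marginal $\nu$, with error $O(1/\ell)$. Draw $\lceil2^{\ell(R_2+2\delta)}\rceil$ independent words uniformly from the type class of $\pi_V$. The helper sends $\nu$ and the index of the first word $v^\ell$ whose joint type with $y^\ell$ is $\pi$. Each word qualifies with probability at least $2^{-\ell(R_2+\delta+o(1))}$, so failure is doubly exponentially unlikely.

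Given success, $v^\ell$ is uniform on its conditional type class. This uniform law is at most a polynomial in $\ell$ times $\prod_t\pi(\cdot|y_t)$ \cite[Ch.~2]{ck}. By Hoeffding's inequality and \eqref{eq:W}, the empirical conditional entropy of $x^\ell$ given $v^\ell$ is at most $R_1+2\delta$, except with exponentially small probability, uniformly over $\mathcal T$. For each $v^\ell$, at most $2^{\ell(R_1+2\delta+o(1))}$ sequences have this property. Independent random binning of $x^\ell$ at rate $R_1+3\delta$ gives the claim.

\textit{Step 2: Removing the randomness.} We adapt Ahlswede's elimination technique \cite{elim}, using the last source letters as the seed. Let $m=\lceil\sqrt n\,\rceil$ and $\ell=n-m$. For each encoder $i$ and each string $s$ of $m$ letters from its alphabet, draw an independent copy $C_{i,s}$ of $C_i$. Encoder $i$ sends its last $m$ letters $s_i$ uncoded, and encodes its first $\ell$ letters with $C_{i,s_i}$.

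Call $(s_1,\dots,s_k)$ \emph{bad} for $z^\ell$ if the corresponding code fails on $z^\ell$. Call two tuples \emph{disjoint} if they differ in every coordinate. Pairwise disjoint tuples use independent data. Hence the probability that some $z^\ell\in\mathcal T$ has $L$ pairwise disjoint bad tuples is at most
\[
|\cZ|^{\ell+mL}\,2^{-c\ell L}.
\]
For a fixed integer $L>c^{-1}\log|\cZ|$, this tends to zero. Fix data for which the event does not occur.

For each $z^\ell\in\mathcal T$, a maximal family of pairwise disjoint bad tuples has fewer than $L$ members. Every bad tuple agrees with one of them in some coordinate. Under an admissible law, given $Z^\ell$, each value of $s_i$ has probability at most $\rho^m$. Therefore
\[
\mathbb{E}[I_{\rm error}]\le\mathbb{V}(Z^\ell\notin\mathcal T)+kL\rho^m\to0.
\]
Since $\delta$ was arbitrary, the theorem follows. \done

The hypothesis $\rho<1$ cannot be dropped. Let $\cP$ consist of all laws on $\{1,2,3\}^2$ with $X\ne Y$. Then $(1,\log3)$ lies in every $\cR(p)$. However, any two sequences $x^n$ are compatible with a common $y^n$, and all compatible point masses are admissible. So a code with maximum error probability below one needs $R_1\ge\log3$.

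\section{Examples of Correlated Bernoulli Type Sources}

Let $Y$ be binary, with the probability of $\{Y=1\}$ uncertain in $[\frac12-\epsilon,\frac12+\epsilon]$, where $0<\epsilon<\frac12$. Let $h$ be the binary entropy function and put $c_\epsilon=1-h(\frac12-\epsilon)$. Every admissible triple has $H(Y|U)\ge1-c_\epsilon$ and $I(U;Y)\le c_\epsilon$. Both are equalities when $U$ selects the two endpoints with equal probabilities. We use this $U$ in the constructions below.

\textit{Example 1: One source.} The minimum-error limit for $Y$ alone is $1-c_\epsilon$. The value plotted for this source in \cite{lang} is the smaller number $-\log(\frac12+\epsilon)$. At rates strictly between the two, Theorem~\ref{thm:min} shows that the minimum error probability tends to one exponentially fast.

\textit{Example 2: A strict gain in all three problems.} Let $X$ be a fair bit that is independent of $Y$ under every member of $\cP$. Classically, $Y$ is useless for describing $X$. Thus $\cR_{\rm cl}$ requires $R_1\ge1$ in SW and H. In CR, with Hamming distortion on $X$ and $D\le\frac12$, it requires $R_1\ge1-h(D)$. Theorem~\ref{thm:min} gives instead
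\begin{align*}
\text{SW:}\quad&R_1\ge1-c_\epsilon,\qquad R_2\ge1-c_\epsilon,\qquad R_1+R_2\ge2-c_\epsilon;\\
\text{H:}\quad&R_1\ge1-\min\{R_2,c_\epsilon\};\\
\text{CR:}\quad&R_1\ge(1-h(D)-c_\epsilon)^+.
\end{align*}
The first line is immediate from \eqref{eq:SW}. For the other two, note that $X$ is independent of $(U,Y)$ in every admissible triple. In H, this gives $1-H(X|U,V)\le I(V;X|U,Y)\le\min\{R_2,c_\epsilon\}$, and an erased copy of $X$ attains equality. In CR, it gives $I(V;X|U,Y)\ge I(V;X)\ge1-h(D)$, and a binary symmetric test channel attains equality.

The SW gain is easy to see directly. The law under which $Y_t$ is a copy of $X_{t-1}$, flipped with probability $\frac12-\epsilon$, is admissible.

\textit{Example 3: Small uncertainty has a first-order effect.} Let $X=Y\oplus N$, where $N$ is independent of $Y$ and Bernoulli with a known parameter $\alpha\in(0,\frac12)$. Fix the helper rate $R_2=1-h(\beta)$, where $\beta\in(0,\frac12)$. Write $\bar a=1-a$ and $a*b=a\bar b+\bar ab$.

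By Mrs.~Gerber's lemma \cite{mgl}, the function $F(R)=h(\alpha*h^{-1}((1-R)^+))$ is convex, and every classical region satisfies $R_1\ge F(R_2+c_\epsilon)$. The same bound therefore holds on $\cR_{\rm cl}$. Since $c_\epsilon=O(\epsilon^2)$, the classical benchmark requires
\[
R_1\ge h(\alpha*\beta)-O(\epsilon^2).
\]

For small $\epsilon$, choose $b\in(0,\frac12)$ with $h(b)=h(\beta)+c_\epsilon$. Let $V=Y\oplus N'$, where $N'$ is Bernoulli with parameter $b$, the pair $(N,N')$ is independent of $(U,Y)$, and
\[
\operatorname{Cov}(N,N')=\sigma:=\epsilon\sqrt{2\alpha\bar\alpha b\bar b}.
\]
The $\chi^2$ bound on relative entropy and Pinsker's inequality give
\[
I(V;X|U,Y)=I(N;N')\le\frac{\sigma^2\log e}{\alpha\bar\alpha b\bar b}=2\epsilon^2\log e\le c_\epsilon=I(U;Y).
\]
Moreover, $I(V;Z|U)\le1-h(b)+I(N;N')\le R_2$ and $H(X|U,V)\le H(N\oplus N')=h(\alpha*b-2\sigma)$. Since $b=\beta+O(\epsilon^2)$,
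\[
\kappa(R_2)\le h(\alpha*\beta)-2\sqrt{2\alpha\bar\alpha\beta\bar\beta}\;h'(\alpha*\beta)\,\epsilon+O(\epsilon^2).
\]
The gain over the classical benchmark is thus at least of order $\epsilon$, although the uncertainty carries only $O(\epsilon^2)$ bits per letter. By Corollary~\ref{cor:key}, a key rate computed from the worst memoryless member of the family is too high by at least the same order.

\section{Conclusion}

For finite-alphabet sources that are IID under a sublinear expectation, we determined the minimum-error regions of Slepian--Wolf coding, coding with one helper, and lossy coding with common reconstruction. These regions can exceed everything obtained by time sharing among the members of the family. The effect anticipated in \cite{lang} is therefore real in networks, and it is measured by the information $I(U;Y)$ that the choice of distribution conveys to a terminal. The same quantity governs worst-case privacy amplification. Under the maximum error criterion, the two lossless regions remain classical when no encoder's letter can be deterministic. We leave open the Wyner--Ziv problem without common reconstruction, where the reconstruction is not a description that the encoder can compute.

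\begin{thebibliography}{99}
\bibitem{peng} S. Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.
\bibitem{lang} W.-X. Lang, S. Yang, J. Zhang, and Z. Ma, ``Revisiting Shannon's source coding theorem with distributional uncertainty under the nonlinear expectation theory,'' arXiv:2608.16543, 2026.
\bibitem{langlong} W.-X. Lang, S. Yang, J. Zhang, and Z. Ma, ``Nonlinear information theory: Characterizing distributional uncertainty in communication models with sublinear expectation,'' arXiv:2603.16700, 2026.
\bibitem{berger} T. Berger, ``The source coding game,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, 1971.
\bibitem{sv} M. Santha and U. Vazirani, ``Generating quasi-random sequences from semi-random sources,'' \emph{J. Comput. Syst. Sci.}, vol. 33, 1986.
\bibitem{beg} S. Beigi, O. Etesami, and A. Gohari, ``Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources,'' \emph{SIAM J. Comput.}, vol. 46, 2017.
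\bibitem{li} C. T. Li, ``A non-probabilistic game-theoretic information theory which subsumes probabilistic channel coding,'' arXiv:2604.10868, 2026.
\bibitem{ahlswede} R. Ahlswede, ``Coloring hypergraphs: A new approach to multi-user source coding,'' Parts I and II, \emph{J. Combin. Inform. System Sci.}, vols. 4--5, 1979--1980.
\bibitem{pcs} H. Palaiyanur, C. Chang, and A. Sahai, ``The source coding game with a cheating switcher,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:0712.2870.
\bibitem{zcw} L. Zhao, Y.-K. Chia, and T. Weissman, ``Compression with actions,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1204.2331.
\bibitem{pw} H. Permuter and T. Weissman, ``Source coding with a side information `vending machine','' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:0904.2311.
\bibitem{spc} O. Sabag, H. Permuter, and A. Cohen, ``Lossless coding of correlated sources with actions,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
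\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{wyner} A. D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{ak} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{steinberg} Y. Steinberg, ``Coding and common reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{gt} O. Gossner and T. Tomala, ``Empirical distributions of beliefs under imperfect observation,'' \emph{Math. Oper. Res.}, vol. 31, 2006.
\bibitem{ghn} O. Gossner, P. Hern\'andez, and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol. 74, 2006.
\bibitem{cz} P. Cuff and L. Zhao, ``Coordination using implicit communication,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011.
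\bibitem{ckm} C. Choudhuri, Y.-H. Kim, and U. Mitra, ``Causal state communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{leg} C. T. Li and A. El Gamal, ``Extended Gray--Wyner system with complementary causal side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{oh} Y. Oohama and T. S. Han, ``Universal coding for the Slepian--Wolf data compression system and the strong converse theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{takeuchi} D. Takeuchi and S. Watanabe, ``Tight exponential strong converse for source coding problem with encoded side information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023.
\bibitem{tw} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
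\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. Levin, and M. Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol. 28, 1999.
\bibitem{elim} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 44, 1978.
\bibitem{mgl} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\end{thebibliography}

\end{document}
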